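\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newenvironment{pf}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{A short proof of the Defourneau--Petreczky embedding theorem for recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defourneau and Petreczky proved that the input-output map of a continuous-time recurrent neural network (RNN) is realized by a rational system, if the input set is finite and the activation function is globally Lipschitz, analytic, and generated by a rational differential system. We give a short proof which uses their state variables and involves no computation with fractions. A single polynomial clears the denominators of both the vector fields and the Jacobian of the embedding, so its square clears those of their product. As in the original theorem, the equations are understood with denominators cleared. We point out that this convention makes bare existence of a realization trivial. We then show that the denominator can be kept non-zero on a dense set of reachable states, provided that the denominators in the equations of the activation function do not vanish identically. An example shows that its zeros cannot always be avoided altogether.
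\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) are control systems, and many questions about learning them are questions of system identification. Behind these lies realization theory, which asks which input-output maps a class of systems can produce, and with how many states. For rational systems such a theory is available \cite{NvS}, and it comes with tools from computer algebra. It is therefore useful to know when an RNN can be replaced by a rational system.

Defourneau and Petreczky \cite[Theorem 1]{DP} showed that this is possible if the input set is finite and the activation function is globally Lipschitz and satisfies the differential-algebraic assumption $(A1)$ recalled below. They write down the rational system entry by entry as sums of fractions, re-index the variables, bring the sums to common denominators, and verify the resulting equations.

In this paper we replace these computations by one identity. If $\dot x=f_u(x)$ is the network and $\upsilon=F(x)$ is the new state, then for any polynomial $D$,
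\begin{equation}\label{eq:key}
D(\upsilon)^2\,\dot\upsilon=\big(D(\upsilon)F'(x)\big)\,\big(D(\upsilon)f_u(x)\big).
\end{equation}
When $D$ is the product of the denominators supplied by $(A1)$, that assumption says directly that both factors on the right are polynomial in $\upsilon$. This is the whole argument. Our results are the following.
\begin{itemize}
\item We prove the theorem of \cite{DP} under its original hypotheses, with the same number of states and the same polynomial special case. Nothing is divided by a function, so the proof is also valid at zeros of the denominators.
\item We observe that, with the notion of solution used in \cite{DP}, the bare existence statement even has a two-line proof, in which a denominator stays equal to zero. Our main proof does not rely on this. If the denominators in $(A1)$ are not identically zero as functions, it yields a realization whose denominator is non-zero on a dense set of reachable states.
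\item We show that ``dense set of'' cannot be replaced by ``all'' for the activation function $\sin(r)/r$.
\end{itemize}

The closest earlier work is \cite{DP}, and the map $F$ is taken from there. Both proofs rest on the chain rule; what we simplify is the definition of the rational system and its verification. The sequel \cite{GDHP} treats activation functions with $\sigma'=P(\sigma)$, $P$ a polynomial, and for RNNs it relies on the computation of \cite{DP}. Adjoining non-linear terms as new states is a classical device, see \cite{Kerner}, the work of Ohtsuka on immersion of control systems \cite{Ohtsuka}, and the survey \cite{KP}. Looking at the Jacobian of the new variables, independently of any vector field, is the point of view of Noetherian chains, see for instance \cite{Binyamini}. Realizations with cleared denominators, subject to a regularity condition, were considered in \cite{WS}. No result of these papers is used in our proofs.

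Section \ref{sec:def} recalls the two classes of systems. Section \ref{sec:main} states the embedding theorem and describes the rational system. Section \ref{sec:zeros} deals with the zeros of its denominator. The proofs are collected in the Appendix.

\section{Basic definitions}\label{sec:def}

We fix the notation first, and then recall the definitions of \cite{DP}.

\subsection{Preliminaries}

The input set is $\U\subset\R^m$, and $\U_{pc}$ is the set of piecewise-constant functions $[0,+\infty[\,\to\U$. An \emph{input-output map} $p$ assigns to each $u\in\U_{pc}$ a piecewise-continuous function $p(u):[0,+\infty[\,\to\R^q$. State trajectories are absolutely continuous on compact intervals, and differential equations hold almost everywhere. We write $F'$ for the Jacobian matrix of a map $F$, and $e_j$ for the $j$-th unit vector.

\subsection{Recurrent neural networks}

\begin{Definition}
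An \emph{RNN} $\Sigma=(A,B,C,\U,\sigma,x_0)$ of dimension $n$ is a system
\begin{equation}\label{eq:rnn}
\dot x=f_u(x),\qquad x(0)=x_0,\qquad y=Cx,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{q\times n}$, the \emph{activation function} $\sigma:\R\to\R$ is globally Lipschitz, and for $\alpha\in\U$ the $j$-th entry of $f_\alpha$ is $\sigma\circ s_{j,\alpha}$, with
\[
s_{j,\alpha}(x)=e_j^T(Ax+B\alpha).
\]
\end{Definition}

For each $u\in\U_{pc}$, \eqref{eq:rnn} has exactly one solution $(x,u,y)$. We say that $\Sigma$ \emph{realizes} $p$ if this solution always satisfies $y=p(u)$. The \emph{reachable set} $\mathrm{R}_\Sigma$ consists of the values $x(t)$, $t\geqslant0$, of all these solutions.

\subsection{Rational and polynomial systems}

\begin{Definition}\label{def:rat}
A \emph{rational system} of dimension $L$ is given by an initial state $\upsilon_0\in\R^L$ and by polynomials $P_{i,\alpha},Q_{i,\alpha},h_{k,1},h_{k,2}$ in $L$ variables, where $1\leqslant i\leqslant L$, $\alpha\in\U$, $1\leqslant k\leqslant q$. The \emph{denominators} $Q_{i,\alpha}$ and $h_{k,2}$ are non-zero polynomials, and the system is \emph{polynomial} if they all equal $1$. A \emph{solution} is a triple $(\upsilon,u,y)$, with $u\in\U_{pc}$ and $y$ piecewise continuous, such that $\upsilon(0)=\upsilon_0$ and
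\begin{equation}\label{eq:rat}
Q_{i,u}(\upsilon)\,\dot\upsilon_i=P_{i,u}(\upsilon),\qquad
h_{k,2}(\upsilon)\,y_k=h_{k,1}(\upsilon).
\end{equation}
The system \emph{realizes} $p$ if for each $u\in\U_{pc}$ it has a solution of the form $(\upsilon,u,p(u))$.
\end{Definition}

These are Definitions 4--6 of \cite{DP}, except that we allow $h_{k,1}=0$, which the construction there also needs when $C$ has a zero row. To avoid this, one may add a state $w$ with $\dot w=0$, $w(0)=0$, and use $w$ as the numerator.

\section{Embedding of recurrent neural networks into rational systems}\label{sec:main}

In this section we state the theorem of \cite{DP} and introduce the two objects needed for its proof. The activation function is restricted as follows.

\begin{Assumption}[$A1$]
The function $\sigma$ is analytic, and there are an analytic map $\xi=(\xi_1,\ldots,\xi_N):\R\to\R^N$ and polynomials $U_k,V_k$, $0\leqslant k\leqslant N$, in $N$ variables, with $V_k\neq0$, such that
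\begin{equation}\label{eq:A1}
V_0(\xi)\,\sigma=U_0(\xi),\qquad V_i(\xi)\,\xi_i'=U_i(\xi)
\end{equation}
for $1\leqslant i\leqslant N$.
\end{Assumption}

That the $V_k$ are non-zero polynomials is implicit in \cite{DP}, where they serve as denominators. Lemma \ref{lem:trivial} below covers the statement of \cite{DP} even without this condition.

\begin{Example}\label{ex:act}
The hyperbolic tangent and the sigmoid satisfy $(A1)$ with $N=1$, $\xi_1=\sigma$ and $V_0=V_1=1$. The function
\[
\sigma(r)=\frac{\sin r}{r}=\int_0^1\cos(r\tau)\,d\tau
\]
is analytic and globally Lipschitz. It satisfies $(A1)$ with $\xi(r)=(r,\sin r,\cos r)$, $V_0(\xi)=\xi_1$, $U_0(\xi)=\xi_2$ and $V_1=V_2=V_3=1$.
\end{Example}

\begin{Theorem}[Embedding theorem of \cite{DP}]\label{thm:main}
Let $\U$ be finite, let $\sigma$ be globally Lipschitz and satisfy $(A1)$, and let $p$ be realized by an RNN of dimension $n$ with activation function $\sigma$ and input set $\U$. Then $p$ is realized by a rational system of dimension $L=n+nN|\U|$. If all $V_k$ equal $1$, this system is polynomial.
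\end{Theorem}
The proof of Theorem \ref{thm:main} is given in the Appendix. It uses one map and one polynomial.

\begin{Definition}\label{def:FD}
Let $\Lambda=\{1,\ldots,n\}\times\U$. Write the points of $\R^L$ as $(X,(Z_\lambda)_{\lambda\in\Lambda})$, with $X\in\R^n$ and $Z_\lambda\in\R^N$. Set
\[
F(x)=\big(x,\,(\xi(s_\lambda(x)))_{\lambda\in\Lambda}\big),\qquad
D=\prod_{\lambda\in\Lambda}\prod_{k=0}^N V_k(Z_\lambda).
\]
\end{Definition}

The map $F$ is analytic and injective, and $D$ is a non-zero polynomial. Theorem \ref{thm:main} follows at once from the next statement.

\begin{Lemma}\label{lem:main}
Under the hypotheses of Theorem \ref{thm:main}, there are a polynomial matrix $J$ and polynomial vectors $G_\alpha$, $\alpha\in\U$, with the following property. For each solution $(x,u,y)$ of the RNN, $\upsilon=F(x)$ satisfies $\upsilon(0)=F(x_0)$ and
\begin{equation}\label{eq:sys}
D(\upsilon)^2\,\dot\upsilon=J(\upsilon)\,G_u(\upsilon),\qquad
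y=C(\upsilon_1,\ldots,\upsilon_n)^T .
\end{equation}
\end{Lemma}
The proof of Lemma \ref{lem:main} is given in the Appendix.

\begin{Remark}[Computing the system]
The proof needs no formulas for $J$ and $G_\alpha$, but they can be read off from it. Let $\lambda=(j,\alpha)$, and let $D_{k,\lambda}$ be the product $D$ with the factor $V_k(Z_\lambda)$ left out. The $j$-th entry of $G_\alpha$ is $U_0(Z_\lambda)D_{0,\lambda}$. The first $n$ rows of $J$ form $D$ times the identity matrix, and the row belonging to $\xi_i\circ s_\lambda$ is $U_i(Z_\lambda)D_{i,\lambda}\,e_j^TA$. After cancellation, $JG_\alpha/D^2$ is the vector field of \cite[Definition 7]{DP}. So nothing of the explicit construction is lost.
\end{Remark}

\begin{Remark}[Uniqueness]\label{rem:unique}
If no $V_k(\xi)$ has a real zero, then $D(F)$ has no zero. Near the image of $F$, \eqref{eq:sys} is then an ordinary differential equation with locally Lipschitz right-hand side. Hence $F(x)$ is its only solution starting at $F(x_0)$.
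\end{Remark}

\section{Application of the embedding: zeros of the denominator}\label{sec:zeros}

Outside the case of Remark \ref{rem:unique}, a trajectory may meet the zeros of a denominator, and \eqref{eq:rat} may then fail to determine it. The extreme case is the following.

\begin{Lemma}[A degenerate realization]\label{lem:trivial}
In the sense of Definition \ref{def:rat}, every input-output map is realized by the one-dimensional system $\dot\upsilon=0$, $\upsilon(0)=0$, with $h_{k,1}(\upsilon)=h_{k,2}(\upsilon)=\upsilon$ for all $k$.
\end{Lemma}
The proof of Lemma \ref{lem:trivial} is given in the Appendix.

Read literally, \cite[Theorem 1]{DP} asserts only that some rational realization exists, so Lemma \ref{lem:trivial} already proves it. But this realization says nothing about the network. The content of the theorem lies in the embedding of Lemma \ref{lem:main}.

That embedding can degenerate too, both here and in \cite{DP}. For $\sigma(r)=\sin(r)/r$ and $A=0$, $B=0$, the equation for each $\dot x_j$ becomes $0=0$. The remedy is to discard those $s_\lambda$ which do not vary.

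\begin{Theorem}[Non-degenerate embedding]\label{thm:dense}
Assume the hypotheses of Theorem \ref{thm:main}, denote the RNN by $\Sigma$, and assume that none of the functions $V_k(\xi)$ is identically zero. Then there are an injective analytic map $\tilde F$ on $\R^n$ and a rational realization of $p$, of dimension at most $L$, with linear output and a common denominator $Q$, such that:
\begin{itemize}
\item $(\tilde F(x),u,y)$ is a solution of this realization for each solution $(x,u,y)$ of $\Sigma$;
\item $Q(\tilde F(z))\neq0$ for all $z$ in a dense subset of $\mathrm{R}_\Sigma$.
\end{itemize}
\end{Theorem}
The proof of Theorem \ref{thm:dense} is given in the Appendix. Its device of concatenating inputs is the usual way to see that analytic input-output maps form an integral domain, compare \cite[Theorem 4.4]{NvS}.

One might hope to remove the remaining zeros by a better choice of states. In general this is impossible.

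\begin{Lemma}[Zeros can be unavoidable]\label{lem:sinc}
Let $\sigma(r)=\sin(r)/r$, let $\U$ be finite and non-empty, and let $p$ be realized by the RNN $\dot x=\sigma(x)$, $x(0)=0$, $y=x$. Then every rational realization of $p$ has a denominator which vanishes at its initial state. In particular, $p$ has no polynomial realization.
\end{Lemma}
The proof of Lemma \ref{lem:sinc} is given in the Appendix.

By Example \ref{ex:act}, this RNN satisfies the hypotheses of Theorem \ref{thm:dense}. So neither theorem remains true if denominators are forbidden to vanish. The obstruction concerns the primes in the denominators of Taylor coefficients, a classical idea going back to Eisenstein. Power series solving non-singular polynomial systems were studied in \cite{BR}, and we claim no priority for this kind of argument.

\section{Conclusions}

For a finite input set and a globally Lipschitz activation function satisfying $(A1)$, we have reduced the embedding theorem of \cite{DP} to the identity \eqref{eq:key}. If no $V_k(\xi)$ is identically zero, the same argument gives a denominator which is non-zero on a dense set of reachable states. We have not addressed uniqueness of solutions through the remaining zeros, nor the minimality results of \cite{DP}.

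\appendix

The first proof below is the complete proof of the embedding theorem. The other three concern only Section \ref{sec:zeros}.

\begin{pf}{Lemma \ref{lem:main} and Theorem \ref{thm:main}}
Call a function $g$ on $\R^n$ \emph{cleared} if $D(F)\,g$ is a polynomial in the entries of $F$. Constants are cleared. Since each $V_k(Z_\lambda)$ is a factor of $D$, \eqref{eq:A1} shows that $\sigma\circ s_\lambda$ and $\xi_i'\circ s_\lambda$ are cleared. As $s_\lambda$ is affine, every entry of $F'$ and of $f_\alpha$ is a constant multiple of one of these functions. Thus
\[
D(F)\,F'=J(F),\qquad D(F)\,f_\alpha=G_\alpha(F)
\]
for some polynomial $J$ and $G_\alpha$.

If $(x,u,y)$ solves \eqref{eq:rnn}, then $\upsilon=F(x)$ is absolutely continuous and $\dot\upsilon=F'(x)f_u(x)$. Multiplying by $D(\upsilon)^2$ gives $D(\upsilon)^2\dot\upsilon=J(\upsilon)G_u(\upsilon)$. The first $n$ entries of $\upsilon$ form $x$, so \eqref{eq:sys} holds, with $y=p(u)$. Hence \eqref{eq:sys} is a rational realization of $p$, and it is polynomial if all $V_k$ equal $1$.
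\end{pf}

\begin{pf}{Lemma \ref{lem:trivial}}
Take $\upsilon\equiv0$. The output equations read $0\cdot y_k=0$, and $y=p(u)$ satisfies them.
\end{pf}

\begin{pf}{Theorem \ref{thm:dense}}
Let $\tilde\Lambda$ be the set of those $\lambda\in\Lambda$ for which $s_\lambda$ is not constant on $\mathrm{R}_\Sigma$. Define $\tilde F$ and $\tilde D$ as in Definition \ref{def:FD}, with $\tilde\Lambda$ in place of $\Lambda$. In the vector fields $f_\alpha$, replace each entry $\sigma\circ s_\lambda$ with $\lambda\notin\tilde\Lambda$ by its constant value on $\mathrm{R}_\Sigma$. The solutions of $\Sigma$ still satisfy the modified equation. The proof of Lemma \ref{lem:main} now applies unchanged and gives the first assertion, with $Q=\tilde D^2$.

For the second assertion, write
\[
\tilde D(\tilde F)=\prod_{\lambda\in\tilde\Lambda}W\circ s_\lambda,\qquad W=\prod_{k=0}^NV_k(\xi).
\]
The function $W$ is a product of non-zero analytic functions on $\R$, so its zeros are isolated. The set $\mathrm{R}_\Sigma$ is path-connected, so for $\lambda\in\tilde\Lambda$ the set $s_\lambda(\mathrm{R}_\Sigma)$ is an interval with more than one point. Hence there is $z_\lambda\in\mathrm{R}_\Sigma$ with $W(s_\lambda(z_\lambda))\neq0$.

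Fix $z\in\mathrm{R}_\Sigma$. Each of the finitely many points $z,z_\lambda$ is reached by applying a finite sequence of input values for suitable durations. Concatenate these sequences into $\beta_1,\ldots,\beta_l$. Let $\Phi(t_1,\ldots,t_l)$ be the point obtained from $x_0$ by following $f_{\beta_1}$ for time $t_1$, then $f_{\beta_2}$ for time $t_2$, and so on. These vector fields are analytic and globally Lipschitz, so $\Phi$ is defined and analytic on $\R^l$. It maps $O=[0,+\infty[^{\,l}$ into $\mathrm{R}_\Sigma$. Setting the unused durations to zero shows that $\Phi(O)$ contains $z$ and all $z_\lambda$.

Each $W\circ s_\lambda\circ\Phi$, $\lambda\in\tilde\Lambda$, is therefore a non-zero analytic function on $\R^l$. So is their product, whose zero set thus has empty interior. Since $O$ is the closure of its interior, $z$ is a limit of points of $\Phi(O)$ at which $\tilde D(\tilde F)\neq0$.
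\end{pf}

\begin{pf}{Lemma \ref{lem:sinc}}
Suppose that a rational realization has no denominator vanishing at $\upsilon_0$. Fix a constant input $\alpha$ and a solution $(\upsilon,\alpha,y)$ with $y=p(\alpha)$. Let $S$ be the subring of $\R$ generated by $1/2$, the entries of $\upsilon_0$, the coefficients of $P_{i,\alpha},Q_{i,\alpha},h_{1,1},h_{1,2}$, and the reciprocals of $Q_{i,\alpha}(\upsilon_0)$ and $h_{1,2}(\upsilon_0)$. This ring is finitely generated.

For small $t$ we may divide by the denominators in \eqref{eq:rat}. By the quotient rule, each $y^{(k)}$ is then a polynomial over $S$ in $\upsilon$, $1/Q_{i,\alpha}(\upsilon)$ and $1/h_{1,2}(\upsilon)$. Hence $y^{(k)}(0)\in S$ for all $k$.

On the other hand, differentiating $\dot y=\sigma(y)$ shows that $y^{(k+1)}-\sigma^{(k)}(y)\,\dot y^{\,k}$ is a polynomial with integer coefficients in the derivatives of $y$ and the $\sigma^{(j)}(y)$, $j<k$. Since $y(0)=0$ and $\dot y(0)=1$, induction gives $\sigma^{(k)}(0)\in S$ for all $k$. But $\sigma^{(2k)}(0)=(-1)^k/(2k+1)$ and $1/2\in S$, so every prime number is invertible in $S$.

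Let $\mathfrak m$ be a maximal ideal of $S$. A field which is finitely generated as a ring is finite \cite[Chapter 7, Exercise 6]{AM}. So $S/\mathfrak m$ has prime characteristic, and this prime lies in $\mathfrak m$, a contradiction.
\end{pf}

\end{document}
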